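# Which class prior does a nonparametric posterior choose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive and unlabeled data determine the class prior only up to an interval $(0,\alpha^*]$, over which the likelihood is flat. It is customary to report the endpoint $\alpha^*$. We ask what happens if this convention is dropped and the two class densities are given Gaussian process priors. Finite-dimensional theory suggests that the posterior should remain spread over the interval. We show that it instead concentrates on the minimizers of an explicit function. The result holds for smooth positive data densities and Matérn priors of every smoothness, in every dimension. It yields a necessary and sufficient condition on the prior for the posterior always to converge to $\alpha^*$. Independent priors on the positive density and on the log-odds satisfy the condition. Independent priors on the two class densities do not: with nearly separated classes and a small proportion of labeled examples, identical independent priors lead to certainty that the class prior is about half of its true value.

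## 1. Introduction

In many applications, examples of one class can be confirmed while the remaining data carry no labels. A basic task is then to estimate the fraction of positives among the unlabeled examples. The task is ill-posed, because some of the positives can always be attributed to the unknown negative distribution.

More formally, suppose that a sample $X_1$ of size $n_1$ is drawn from a density $f_1$, and an independent sample $X$ of size $n$ is drawn from

$$f=\alpha f_1+(1-\alpha)f_0 .$$

Building on Blanchard et al. (2010), Jain et al. (2016) showed that the class priors compatible with $f$ and $f_1$ form the interval $(0,\alpha^*]$, where $\alpha^*=\inf f/f_1$. They call the decomposition with $\alpha=\alpha^*$ the *max-canonical form*. Their AlphaMax algorithm maximizes a likelihood over the class densities for each $\alpha$, and then searches for the end of the flat part of the resulting curve.

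A Bayesian would integrate over the class densities, and would apparently need neither a canonical form nor a rule for locating it. With a fixed histogram model, the posterior of $\alpha$ tends to a nondegenerate distribution on $(0,\alpha^*]$, as is usual under partial identification (Gustafson, 2005; Moon and Schorfheide, 2012). One might expect a nonparametric prior to retain at least as much uncertainty.

We show that it does not. Section 2 computes the integrated likelihood to leading exponential order for logistic Gaussian process priors, and finds that it is far from flat. Section 3 determines which of these priors select the max-canonical form, and what the others select in its place.

## 2. The posterior on the flat region

Let $\mathcal X=[0,1]^d$, let $s>d/2$, and put $q=d/(2s)\in(0,1)$. The Matérn kernel of smoothness $s-d/2$ and inverse length scale $b>0$ is

$$\mathcal K(x)=(2\pi)^{-d}\int e^{i\xi\cdot x}(b^2+|\xi|^2)^{-s}\,d\xi .$$

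The prior $\Pi$ on $\theta=(\alpha,W)$ is as follows. The class prior $\alpha$ has a continuous positive density on $(0,1)$. Independently, $W=(W_1,W_0)$ is a centered Gaussian process with

$$\operatorname{Cov}(W_i(x),W_j(x'))=\Sigma_{ij}\,\mathcal K(x-x'),\qquad 
\Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{10}\\ \Sigma_{10}&\Sigma_{00}\end{pmatrix}\succ0 .$$

The model densities are $p_j=e^{W_j}/\int e^{W_j}$ and $p=\alpha p_1+(1-\alpha)p_0$.

The data come from fixed densities $f\ne f_1$, which we assume to be strictly positive and in the Sobolev space $H^s(\mathcal X)$. Thus $\alpha^*=\min f/f_1\in(0,1)$. The negative density may vanish on a set of positive measure. We also assume that $n_1/n\to\rho\in(0,\infty)$. Define

$$R(\theta)=\prod_{x\in X_1}\frac{p_1(x)}{f_1(x)}\prod_{x\in X}\frac{p(x)}{f(x)},\qquad Z(D)=\int_D R\,d\Pi .$$

For $I\subseteq[0,1]$ we write $Z(I)$ for $Z(\{\alpha\in I\})$, so that the posterior probability of $I$ is $Z(I)/Z([0,1])$.

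For $\beta\in[0,1]$ and $\kappa\ge0$, let

$$M=\begin{pmatrix}\sqrt\kappa&0\\ \beta&1-\beta\end{pmatrix},\qquad J(\beta,\kappa)=\operatorname{tr}\big[(M\Sigma M^{\top})^q\big].$$

The posterior is governed by the continuous function

$$\Phi(\alpha)=\int_{\mathcal X} f^{\,q}\,J\!\left(\frac{\alpha f_1}{f},\frac{\rho f_1}{f}\right)dx,\qquad \alpha\in[0,\alpha^*].$$

We abbreviate "with probability tending to one" by w.h.p.

**Theorem 1.** *Let $c=\dfrac{\omega_d}{(2\pi)^d}\,\dfrac{\pi(1-q)}{2\sin\pi q}$, where $\omega_d$ is the volume of the unit ball.*

1. *For every interval $I\subseteq[0,1]$ whose interior meets $(0,\alpha^*)$,*
$$n^{-q}\log Z(I)\longrightarrow-c\inf_{I\cap[0,\alpha^*]}\Phi\quad\text{in probability.}$$
2. *For every $a>\alpha^*$, $n^{-q}\log Z([a,1])\to-\infty$ in probability.*
3. *For every open set containing all minimizers of $\Phi$, there is $c'>0$ such that w.h.p. the set has posterior probability at least $1-e^{-c'n^q}$.*

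Every $\alpha\le\alpha^*$ fits the data equally well. However, the number of directions of $W$ that the data constrain is proportional to $n^q\Phi(\alpha)$, and each such direction costs prior mass. The posterior chooses the cheapest decomposition.

Bialek et al. (1996) obtained a penalty of this kind for a single density by a formal saddle-point calculation. The usual rigorous bounds (van der Vaart and van Zanten, 2008) control the exponent up to a constant factor, which cannot distinguish between values of $\alpha$. The endpoint presents a further difficulty. At $\alpha^*$ the negative density has zeros, so there is no value of $W$ around which to expand the likelihood. Lemma 5 overcomes this by expanding around many points and showing that none does appreciably better than a single centered Gaussian integral.

### 2.1 Proof of Theorem 1

We begin with notation and five lemmas. Fix $a\in[0,\alpha^*]$. In Table 1, $\varphi=(\varphi_1,\varphi_2)$ is a pair of bounded functions, the first associated with $X_1$ and the second with $X$.

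**Table 1.** Notation used in the proof.

| Symbol | Definition |
|---|---|
| $\varepsilon_n$ | $n^{(q-1)/2}$, so that $n\varepsilon_n^2=n^q$ |
| $\mathbb H$ | Reproducing kernel Hilbert space of $W$, equal to $H^s(\mathcal X)^2$ with an equivalent norm |
| $\lVert\varphi\rVert^2$ | $\int(\rho f_1\varphi_1^2+f\varphi_2^2)$, with inner product $\langle\cdot,\cdot\rangle$ |
| $\Delta(\varphi)$ | $\sum_{x\in X_1}\varphi_1(x)-n_1\int f_1\varphi_1+\sum_{x\in X}\varphi_2(x)-n\int f\varphi_2$ |
| $\ell(\varphi)$ | $\Delta(\varphi)-n_1\int f_1(e^{\varphi_1}-1-\varphi_1)-n\int f(e^{\varphi_2}-1-\varphi_2)$ |
| $F(\varphi)$ | $\exp(\Delta(\varphi)-n\lVert\varphi\rVert^2/2)$ |
| $\varphi_\theta$ | $(\log(p_1/f_1),\ \log(p/f))$ |
| $Tw$ | $(w_1,\ \beta_aw_1+(1-\beta_a)w_0)$, where $\beta_a=af_1/f$ |

The symbol $E_W$ denotes expectation over the prior with the data held fixed. Constants $C$ depend only on $f,f_1,\rho,a$ and the prior, and inequalities are asserted for large $n$. We have $R(\theta)=e^{\ell(\varphi_\theta)}$, and for $\|\varphi\|_\infty\le1$,

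$$|\ell(\varphi)-\log F(\varphi)|\le\big(C\|\varphi\|_\infty+o(1)\big)\,n\|\varphi\|^2. \tag{1}$$

The map $T$ is Hilbert–Schmidt from $\mathbb H$ to the weighted $L^2$ space. Choose an orthonormal basis $(e_j)$ of $\mathbb H$ with $\langle Te_j,Te_k\rangle=\lambda_j\delta_{jk}$. Then $W=\sum_j\xi_je_j$ for independent standard normal variables $\xi_j$. For $u\in\mathbb H$, write $W[u]=\sum_j\xi_j\langle u,e_j\rangle_{\mathbb H}$. Finally, put

$$\Delta_j=\Delta(Te_j),\qquad Q=\sum_j\frac{\Delta_j^2}{1+n\lambda_j}.$$

**Lemma 2.**

1. *We have $\log E_WF(TW)=-c\,\Phi(a)n^q+o_P(n^q)$. Moreover, $\sum_j n\lambda_j/(1+n\lambda_j)$, $Q$ and $\log E_WF(TW)^2$ are w.h.p. at most $Cn^q$.*
2. *Let $y$ be a pair of bounded functions, let $u\in\mathbb H$ minimize $\|u\|_{\mathbb H}^2+n\|y-Tu\|^2$, and let $z=y-Tu$. Then*
$$E_WF(TW+y)\le e^{\Delta(z)}E_WF(TW).$$

**Proof.**

**Part 1: Eigenvalues.** We use a theorem of Birman and Solomyak (1977), as stated by Sobolev (2021, Proposition 3.4). For a continuous, compactly supported matrix function $B$, let $\mathcal N(\lambda)$ count the eigenvalues above $\lambda$ of the operator with kernel $B(x)\mathcal K(x-x')B(x')^\top$. Then

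$$\lim_{\lambda\to0}\lambda^q\mathcal N(\lambda)=\frac{\omega_d}{(2\pi)^d}\int\operatorname{tr}\big[(BB^\top)^q\big].$$

The operator $TT^*$ is unitarily equivalent to such an operator with $B=1_{\mathcal X}\sqrt f\,M\Sigma^{1/2}$, where $\beta=\beta_a$ and $\kappa=\rho f_1/f$. The jump at the boundary is harmless: extend $\sqrt fM$ continuously, squeeze $1_{\mathcal X}$ between continuous cutoffs, and use the min-max principle. Hence $\mathcal N(\lambda)\sim\Lambda\lambda^{-q}$ with $\Lambda=\omega_d(2\pi)^{-d}\Phi(a)$.

For increasing $g$ with $g(0)=0$, we have $\sum_jg(n\lambda_j)=\int_0^\infty g'(t)\mathcal N(t/n)\,dt$. Dominated convergence gives

$$\sum_j\log(1+n\lambda_j)\sim\frac{\pi\Lambda n^q}{\sin\pi q},\qquad \sum_j\frac{n\lambda_j}{1+n\lambda_j}\sim\frac{q\pi\Lambda n^q}{\sin\pi q}. \tag{2}$$

**Part 2: Concentration of $Q$.** Write $Q=\|\sum_iY_i\|_{\ell^2}^2$, with one independent centered vector $Y_i$ for each observation. These vectors have norm at most $C$, because $\sum_j|e_j(x)|^2=E|W(x)|^2$ is bounded. The covariance operator $\Gamma$ of their sum has norm at most $C$, because $\operatorname{Var}\Delta(\varphi)\le Cn\|\varphi\|^2$.

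The mean $EQ=\operatorname{tr}\Gamma$ is $1+o(1)$ times the second sum in (2), minus a correction due to centering. Bessel's inequality for the orthonormal functions $Te_j/\sqrt{\lambda_j}$, $\lambda_j>0$, bounds this correction by $C$. Furthermore,

$$\operatorname{Var}Q\le\sum_iE\|Y_i\|^4+2\operatorname{tr}\Gamma^2\le C\operatorname{tr}\Gamma=O(n^q).$$

Integrating over the $\xi_j$ gives

$$\log E_WF(TW)=\frac Q2-\frac12\sum_j\log(1+n\lambda_j),\qquad \log E_WF(TW)^2\le2Q .$$

Statement 1 now follows from (2).

**Part 3: Shifts.** The minimizer satisfies $u=nT^*z$, so $W[u]=n\langle TW,z\rangle$ almost surely. By the Cameron–Martin formula,

$$E_WF(TW+y)=E_W\Big[F(TW+z)\,e^{W[u]-\|u\|_{\mathbb H}^2/2}\Big]=e^{\Delta(z)-(n\|z\|^2+\|u\|_{\mathbb H}^2)/2}\,E_WF(TW).\qquad\blacksquare$$

**Lemma 3.** *For $K\ge1$, let $\Theta_n$ be the set of $\theta$ such that*

- *$W=u+e$ for some $\|u\|_{\mathbb H}\le Kn^{q/2}$ and $\|e\|_\infty\le\varepsilon_n$, and*
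- *$p_1$ and $p$ are within Hellinger distance $K\varepsilon_n$ of $f_1$ and $f$, respectively.*

*For every $L$ there is $K$ such that $Z(\Theta_n^c)\le e^{-Ln^q}$ w.h.p. For every $A\ge4$, the functions $W$ occurring in $\Theta_n$ can be covered by $\exp(C(K/A)^{2q}n^q)$ sets of uniform diameter at most $A\varepsilon_n$.*

**Proof.** We follow the standard argument of van der Vaart and van Zanten (2008). The unit ball of $H^s$ has uniform entropy at most $Ct^{-2q}$ at radius $t$ (Birman and Solomyak, 1967). This gives the covering bound.

The Matérn process satisfies $-\log\Pi(\|W\|_\infty<t)\le Ct^{-d/(s-d/2)}$ (van der Vaart and van Zanten, 2011), and the right side is $Cn^q$ at $t=\varepsilon_n$. By Borell's inequality, the first condition, with a large constant $K_0$, therefore fails with prior probability at most $e^{-(L+1)n^q}$.

The densities $p_1$ and $p$ satisfying that condition have Hellinger entropy $O(n^q)$ at radius $\varepsilon_n$. Apply Theorem 7.1 of Ghosal et al. (2000) to each sample. For large $K\ge K_0$, it provides an event $\mathcal E$ that holds w.h.p., but has probability at most $e^{-(L+1)n^q}$ under every such $\theta$ violating the second condition. Hence

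$$E\big[1_{\mathcal E}Z(\Theta_n^c)\big]=\int_{\Theta_n^c}P_\theta(\mathcal E)\,d\Pi\le2e^{-(L+1)n^q},$$

and Markov's inequality finishes the proof. $\blacksquare$

**Lemma 4.** *Let $K\ge1$, $\tau\in(0,1)$ and $N\le e^{\tau n^q}$. For $j\le N$, let $z_j=y_j-Tu_j$ be nonrandom, with*

$$\|y_j\|_\infty\le1,\qquad n\|y_j\|^2+n\|Tu_j\|^2+\|u_j\|_{\mathbb H}^2\le K^2n^q .$$

*Then $\max_j\Delta(z_j)\le CK\sqrt\tau\,n^q$ w.h.p.*

**Proof.** Bernstein's inequality and a union bound handle $\Delta(y_j)$. The functions $Tu_j$ need not be uniformly bounded, so we treat them separately.

Divide $\mathcal X$ into $m^d$ equal cubes $B$, where $m=\lceil n^{1/(2s)}\rceil$. Rescaling the Sobolev embedding to each cube and summing gives

$$\sum_B\sup_Bv^2\le Cm^d\big(\|v\|_{L^2}^2+m^{-2s}\|v\|_{H^s}^2\big).$$

Since $nm^{-d}\asymp n^{1-q}$, w.h.p. every cube contains at most $Cnm^{-d}$ observations. Also, $\|Tu\|_{H^s}\le C\|u\|_{\mathbb H}$, because $H^s$ is an algebra. Thus, w.h.p. and simultaneously for all $j$, the sum of $|Tu_j(x)|^2$ over the observations is at most $CK^2n^q$.

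Let $\Delta'$ be computed from an independent copy of the data, and let $t=C_1K\sqrt\tau n^q$. Since $\operatorname{Var}\Delta'(Tu_j)=o(t^2)$ uniformly in $j$, symmetrization gives

$$P\big(\max_j|\Delta(Tu_j)|>2t\big)\le2P\big(\max_j|\Delta(Tu_j)-\Delta'(Tu_j)|>t\big).$$

Insert independent random signs in the last sum, condition on both data sets, and apply Hoeffding's inequality. The right side is at most $o(1)+4N\exp(-t^2/(CK^2n^q))$, which tends to zero for large $C_1$. $\blacksquare$

**Lemma 5.** *For every $a\in[0,\alpha^*]$ and $\epsilon\in(0,1)$, there is $\delta>0$ such that w.h.p.*

$$\log Z(\{|\alpha-a|\le\delta\})\le-(c\,\Phi(a)-5\epsilon)\,n^q .$$

**Proof.** Take $L=c\Phi(a)+1$ and $K$ from Lemma 3. We will choose $\tau$ small, then $A$ large, and then $\delta<(1-\alpha^*)/2$ small. It suffices to bound $Z(U)$ for $U=\Theta_n\cap\{|\alpha-a|\le\delta\}$.

**Part 1: Partitioning the parameters.** Partition $U$ into pieces $D$ on which $W$ has uniform diameter at most $A\varepsilon_n$, and on which $\alpha$ and both $\log\int e^{W_j}$ vary by at most $1/n$. The latter requirements multiply the number of pieces by a polynomial in $n$. By Lemma 3, we can therefore choose $A$ so that there are $N\le e^{\tau n^q}$ pieces.

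In each piece fix a point $\theta'=(\alpha',W')$, with densities $p_1',p_0',p'$, and let

$$G=\{x:\text{both coordinates of }\varphi_{\theta'}(x)\text{ lie in }[-\delta,\delta]\}.$$

The Hellinger bounds imply that $G^c$ has volume at most $CK^2\varepsilon_n^2/\delta^2=o(1)$. On $G$, the ratio $p_1'/p'$ is bounded, and $\beta'=\alpha'p_1'/p'$ satisfies $|\beta'-\beta_a|\le C\delta$. For $\theta\in D$ and $w=W-W'$, we have on $G$

$$\varphi_\theta-\varphi_{\theta'}=\Big(w_1,\ \log\big(\beta'e^{w_1}+(1-\beta')e^{w_0}\big)\Big)+O(1/n). \tag{3}$$

In particular, $\|1_G\varphi_\theta\|_\infty\le2\delta$. The Hellinger bounds then give $\|1_G\varphi_\theta\|\le CK\varepsilon_n$.

**Part 2: Discarding the observations outside $G$.** Let $\mathsf P_\varphi$ be the law of two independent Poisson processes with intensities $n_1f_1e^{\varphi_1}$ and $nfe^{\varphi_2}$. Then $d\mathsf P_\varphi/d\mathsf P_0=e^{\ell(\varphi)}$. The law of our data is $\mathsf P_0$ conditioned on the two sample sizes, an event of probability at least $1/(Cn)$. Thus any event of $\mathsf P_0$-probability $1-o(1/n)$ holds w.h.p.

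Under $\mathsf P_0$, the conditional expectation of $Z(D)$ given the points in $G$ is

$$Z^G(D)=\int_De^{\ell(1_G\varphi_\theta)}\,d\Pi .$$

By Markov's inequality and a union bound, w.h.p.

$$Z(U)\le n^2N\sum_DZ^G(D). \tag{4}$$

**Part 3: Linearizing on each piece.** Define, on all of $\mathcal X$,

$$\tilde\varphi_\theta=1_G\varphi_{\theta'}+T(W-W'),\qquad r_\theta=1_G\varphi_\theta-\tilde\varphi_\theta .$$

By (3), $|r_\theta|\le C\delta A\varepsilon_n$ on $G$. Off $G$, we have $|r_\theta|\le CA\varepsilon_n$. Since $G^c$ has vanishing volume, $\|r_\theta\|\le C\delta A\varepsilon_n$.

Under $\mathsf P_{1_G\varphi_\theta}$, the variable $\Delta(r_\theta)$ has mean at most $CK\delta An^q$, variance at most $C\delta^2A^2n^q$, and summands that are uniformly $o(1)$. For small $\delta$, Bernstein's inequality for Poisson integrals gives

$$\mathsf P_{1_G\varphi_\theta}\big(\Delta(r_\theta)>\epsilon n^q\big)\le e^{-(L+3)n^q}.$$

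By Fubini's theorem, the same bound holds for the $\mathsf P_0$-expectation of the part of $\sum_DZ^G(D)$ on which $\Delta(r_\theta)>\epsilon n^q$. By Markov's inequality, that part w.h.p. contributes at most $e^{-Ln^q}$ to (4).

For all other $\theta$, inequality (1) gives

$$\ell(1_G\varphi_\theta)\le\log F(\tilde\varphi_\theta)+\big(\epsilon+C\delta K^2+C\delta A(K+\delta A)\big)n^q\le\log F(\tilde\varphi_\theta)+2\epsilon n^q$$

for small $\delta$. With $y_D=1_G\varphi_{\theta'}-TW'$, we conclude that w.h.p.

$$Z(U)\le e^{-Ln^q}+n^2N^2e^{2\epsilon n^q}\max_DE_WF(TW+y_D). \tag{5}$$

**Part 4: Removing the shifts.** Write $W'=u'+e'$ as in Lemma 3. Then $y_D=y-Tu'$, where $y=1_G\varphi_{\theta'}-Te'$ satisfies $\|y\|_\infty\le1$ and $\|y\|\le CK\varepsilon_n$.

Let $u$ and $z_D$ be given by Lemma 2 for the shift $y_D$. Comparing the minimizer $u$ with $-u'$ shows that

$$\|u\|_{\mathbb H}^2+n\|z_D\|^2\le\|u'\|_{\mathbb H}^2+n\|y\|^2\le CK^2n^q .$$

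Thus the nonrandom functions $z_D=y-T(u+u')$ satisfy the conditions of Lemma 4, with $CK$ in place of $K$. This constant does not involve $A$ or $\delta$. Consequently, w.h.p.

$$\max_DE_WF(TW+y_D)\le e^{CK\sqrt\tau n^q}E_WF(TW).$$

Choose $\tau$ so that $2\tau+CK\sqrt\tau\le\epsilon$. The lemma follows from (5) and Lemma 2. $\blacksquare$

**Lemma 6.** *For every $a\in(0,\alpha^*)$, every neighborhood $I$ of $a$, and every $\epsilon\in(0,1)$, w.h.p.*

$$\log Z(I)\ge-(c\,\Phi(a)+4\epsilon)\,n^q .$$

**Proof.**

**Part 1: Centering the prior.** The density $f_0^a=(f-af_1)/(1-a)$ is strictly positive, so $h=(\log f_1,\log f_0^a)$ lies in $\mathbb H$. For $W=h+V$, put $m_1=\int f_1e^{V_1}$, $m_0=\int f_0^ae^{V_0}$, and

$$\alpha(V)=\frac{am_1}{am_1+(1-a)m_0},\qquad \psi(V)=\Big(V_1,\ \log\big(\beta_ae^{V_1}+(1-\beta_a)e^{V_0}\big)\Big).$$

At $\alpha=\alpha(V)$, the densities $p_1$ and $p$ are proportional to $f_1e^{\psi_1}$ and $fe^{\psi_2}$. Applying $\log t\le t-1$ to their normalizers gives $\log R\ge\ell(\psi(V))$.

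Suppose that $\|V\|_\infty\le\delta$ for a small $\delta$. Then moving $\alpha$ by at most $1/n$ keeps it in $I$ and changes $\log R$ by at most $C$. The Cameron–Martin formula yields

$$Z(I)\ge\frac1{Cn}E_W\Big[e^{\ell(\psi(W))-W[h]}\,1\{\|W\|_\infty\le\delta\}\Big]. \tag{6}$$

**Part 2: Tilting the prior.** Let $\nu$ be the probability measure proportional to $F(TW)\,\Pi(dW)$. Under $\nu$, the $\xi_j$ are independent normal variables with means $\Delta_j/(1+n\lambda_j)$ and variances $1/(1+n\lambda_j)$. We claim that, for large $K$ and then small $\delta$, w.h.p. $\nu$ gives mass at least $1/2$ to the set on which

$$\text{(i) }\|TW\|\le K\varepsilon_n,\quad\text{(ii) }\|W\|_\infty\le\delta,\quad\text{(iii) }|W[h]|\le\epsilon n^q,\quad\text{(iv) }|\Delta(\psi(W)-TW)|\le\epsilon n^q .$$

For (i), Lemma 2 gives $nE_\nu\|TW\|^2\le\sum_jn\lambda_j/(1+n\lambda_j)+Q\le Cn^q$ w.h.p. Choose $K\ge1$ so that (i) then has mass at least $3/4$.

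For $u\in\mathbb H$, the $\nu$-variance of $W[u]$ is at most $\|u\|_{\mathbb H}^2$. Its $\nu$-mean is $\Delta(T\bar u)$, where $\bar u=(1+nT^*T)^{-1}u$. We have $n\|T\bar u\|^2\le\|u\|_{\mathbb H}^2$ and $\|T\bar u\|_\infty\le C\|u\|_{\mathbb H}$. Under the joint law of the data and $W\sim\nu$, Bernstein's inequality therefore gives

$$E|W[u]|^k\le C_k\|u\|_{\mathbb H}^k\qquad\text{for every }k .$$

Taking $u=h$ shows that the mass of (iii) tends to one in probability.

Next, let $u$ represent a value or an increment of $W$. An increment has $\|u\|_{\mathbb H}\le C|x-x'|^\gamma$ for some $\gamma>0$, so Kolmogorov's criterion makes the laws of $W$ tight in the uniform norm. Since $\beta_a\le a/\alpha^*<1$, the map $T$ has a bounded pointwise inverse. The estimate used for (i) thus gives $W\to0$ in $L^2$ in probability. By tightness the convergence is uniform, and the mass of (ii) tends to one in probability.

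Finally, fix $W$ satisfying (i) and (ii). Then $r=\psi(W)-TW$ satisfies $|r|\le C|W|^2$, so $\|r\|_\infty\le C\delta^2$ and $\|r\|\le C\delta K\varepsilon_n$. By Bernstein's inequality, (iv) fails with probability at most $2\exp(-\epsilon^2n^q/(C\delta^2K^2))$. Let $\mathcal B$ be the set of $W$ satisfying (i) and (ii) but not (iv). By Fubini's theorem and Markov's inequality, $\Pi(\mathcal B)$ w.h.p. obeys a bound of the same form. The Cauchy–Schwarz inequality and Lemma 2 give, w.h.p.,

$$\nu(\mathcal B)^2\le\Pi(\mathcal B)\frac{E_WF(TW)^2}{(E_WF(TW))^2}\le\Pi(\mathcal B)\,e^{Cn^q}.$$

This tends to zero for small $\delta$, which proves the claim.

**Part 3: Conclusion.** Under (i)–(iv), inequality (1) gives

$$\ell(\psi(W))-W[h]\ge\log F(TW)-(2\epsilon+C\delta K^2)n^q.$$

For small $\delta$, (6) is therefore at least $(Cn)^{-1}e^{-3\epsilon n^q}E_WF(TW)$ w.h.p. Apply Lemma 2. $\blacksquare$

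**Proof of Theorem 1.** **To prove Statement 2,** choose a set $B$ with $\int_Bf<a\int_Bf_1$. Every $\theta$ satisfies $\int_Bp\ge\alpha\int_Bp_1$. By the Hellinger bounds, $\Theta_n$ therefore contains no point with $\alpha\ge a$ once $n$ is large. Now apply Lemma 3 with arbitrary $L$.

**To prove Statements 1 and 3,** let $I'\subseteq[0,1]$ be closed. Cover $I'\cap[0,\alpha^*]$ by finitely many open intervals from Lemma 5. The rest of $I'$ is a compact subset of $(\alpha^*,1]$, to which Statement 2 applies. If $I'$ meets $[0,\alpha^*]$, we obtain

$$n^{-q}\log Z(I')\le-c\min_{I'\cap[0,\alpha^*]}\Phi+o_P(1).$$

Take $I'$ to be the closure of $I$. Lemma 6 and the continuity of $\Phi$ give the matching lower bound, which proves Statement 1. For Statement 3, take $I'$ to be the complement of the open set and divide by $Z([0,1])$. $\blacksquare$

## 3. Priors that select $\alpha^*$

None of our priors has the max-canonical form built into it. Indeed, $p_0/p_1$ is almost surely bounded away from zero, so a draw from the prior is never max-canonical. We now show that some of them nevertheless always select $\alpha^*$.

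For the converse we use an example in which estimation ought to be easy. Let $g_1$ and $g_0$ be smooth densities with disjoint supports. For $\alpha^*,\eta\in(0,1)$, define the *nearly separated classes*

$$f_1=(1-\eta)g_1+\eta,\qquad f_0=g_0,\qquad f=\alpha^*f_1+(1-\alpha^*)f_0. \tag{7}$$

Here the true decomposition is max-canonical, and a fraction of at least $1-\eta$ of the positives lies where there are no negatives. Let

$$v(\beta)=\beta^2\Sigma_{11}+2\beta(1-\beta)\Sigma_{10}+(1-\beta)^2\Sigma_{00},$$

and let $\beta^\circ$ be the minimizer of this strictly convex function on $[0,1]$.

**Theorem 7.** *The posterior of $\alpha$ converges to the point mass at $\alpha^*$, for all $f$, $f_1$ and $\rho$ allowed in Section 2, if and only if*

$$\Sigma_{10}\ge\Sigma_{11}.$$

*If this condition fails, then $\beta^\circ<1$. In that case, for every $\epsilon>0$, the posterior for the classes (7) concentrates within $\epsilon$ of $\beta^\circ\alpha^*$, provided that $\rho$ and then $\eta$ are small enough.*

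The condition says that $W_1$ is nonnegatively correlated with $W_0-W_1$, which is the log-odds of the negative class up to a constant. It holds when the positive density and the log-odds receive independent priors. It fails whenever the two class densities receive independent priors. In that case $\beta^\circ=\Sigma_{00}/(\Sigma_{00}+\Sigma_{11})$, so the prior variances can steer the posterior to the neighborhood of any point of $(0,\alpha^*)$. Equal variances steer it to $\alpha^*/2$.

The proof uses the following lemma.

**Lemma 8.**

1. *For $0<r<1$, the quantity $x^r+y^r$ is a strictly increasing function of each of $x+y$ and $xy$, for $x,y\ge0$.*
2. *For the classes (7), as $\eta\to0$, $\Phi(\alpha)$ converges uniformly on $[0,\alpha^*]$ to*
$$C_0+C_1J(\alpha/\alpha^*,\rho/\alpha^*),$$
*where $C_0$ and $C_1>0$ do not depend on $\alpha$.*

**Proof.** Statement 1 follows from

$$x^r+y^r=\frac{r\sin\pi r}{\pi}\int_0^\infty\log\big(1+t(x+y)+t^2xy\big)\,t^{-1-r}\,dt .$$

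For Statement 2, note that $f_1/f\le1/\alpha^*$, so the integrand of $\Phi$ is bounded. Where $g_1>0$, we have $f_1/f=1/\alpha^*$ and $f\to\alpha^*g_1$. Where $g_0>0$, we have $f_1/f\to0$, so the limit does not involve $\alpha$. Elsewhere $f\to0$. At each point the convergence is uniform in $\alpha$, and bounded convergence applies. $\blacksquare$

**Proof of Theorem 7.** The matrix $M\Sigma M^\top$ has trace $\kappa\Sigma_{11}+v(\beta)$ and determinant $\kappa(1-\beta)^2\det\Sigma$. Also, $v'(1)=2(\Sigma_{11}-\Sigma_{10})$.

If $\Sigma_{10}\ge\Sigma_{11}$, both the trace and the determinant decrease in $\beta\in[0,1]$. By Lemma 8, $\Phi$ is strictly decreasing, and Theorem 1 gives convergence to $\alpha^*$.

Otherwise $v'(1)>0$, so $\beta^\circ<1$. As $\kappa\to0$, $J(\cdot,\kappa)$ converges uniformly to $v^q$, whose only minimizer is $\beta^\circ$. By Lemma 8, all minimizers of $\Phi$ lie within $\epsilon$ of $\beta^\circ\alpha^*$ for small $\rho$ and then small $\eta$. Apply Theorem 1. $\blacksquare$

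### 3.1 Independent priors for the two classes

The most obvious choice is to give both classes the same prior, independently. Whether enough labeled examples can repair this choice depends on the smoothness of the prior. We say that the posterior *avoids* $\alpha^*$ if some neighborhood of $\alpha^*$ has posterior probability tending to zero.

**Theorem 9.** *Let $\Sigma$ be a multiple of the identity.*

1. *If $s\ge d$ and $\rho\ge\alpha^*$, the posterior converges to $\alpha^*$.*
2. *If $s<d$, then for every $\rho$ the posterior for the classes (7) avoids $\alpha^*$ when $\eta$ is small.*
3. *If $s=d$, the posterior converges to the unique minimizer $\alpha_\infty\in(0,\alpha^*]$ of*
$$\int_{\mathcal X}\frac{1}{\sqrt f}\sqrt{(\alpha f_1)^2+\big(f-\alpha f_1+\sqrt{\rho ff_1}\big)^2}\;dx .$$
*The limit increases strictly with $\rho$ while it is below $\alpha^*$. For the classes (7),*
$$\lim_{\eta\to0}\alpha_\infty=\min\Big\{\alpha^*,\ \frac{\alpha^*+\sqrt{\rho\alpha^*}}2\Big\}. \tag{8}$$

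The condition $\rho\ge\alpha^*$ asks for at least as many labeled positives as the max-canonical form places in the unlabeled sample. By (8), it is sharp when $s=d$.

For univariate data, $s=d$ is the exponential kernel. With $\alpha^*=0.5$, formula (8) gives $0.362$ at $\rho=0.1$ and $0.285$ at $\rho=0.01$, the two sampling ratios in the synthetic experiments of Jain et al. (2016). Two analysts with the same prior, studying the same population, can thus become certain of different class priors solely because their samples are in different proportions.

**Proof.** Rescaling $\Sigma$ multiplies $\Phi$ by a constant, so let $\Sigma$ be the identity. Then $J=\sigma_1^{2q}+\sigma_2^{2q}$, where the singular values of $M$ satisfy

$$\sigma_1\sigma_2=\sqrt\kappa\,(1-\beta),\qquad \sigma_1+\sigma_2=\sqrt{\beta^2+(1-\beta+\sqrt\kappa)^2}. \tag{9}$$

**To prove Statement 1,** note that $\rho\ge\alpha^*$ implies $\kappa\ge\beta$ at every point. The derivative in $\beta$ of the sum in (9) has the sign of $2\beta-1-\sqrt\kappa$. This is at most $2\beta-1-\sqrt\beta$, which is negative for $\beta<1$. The product in (9) also decreases. Thus $J$ is strictly decreasing, directly if $2q=1$ and by Lemma 8 if $2q<1$. Hence $\alpha^*$ is the only minimizer of $\Phi$.

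**To prove Statement 2,** fix $\kappa>0$ and let $\beta=1-t$ with $t\to0$. The eigenvalues of $MM^\top$ are $1+\kappa-2t+O(t^2)$ and $O(t^2)$. Therefore

$$J(1-t,\kappa)=J(1,\kappa)-2q(1+\kappa)^{q-1}t+O(t^{2q}).$$

Since $2q>1$, the point $\beta=1$ does not minimize $J(\cdot,\kappa)$. By Lemma 8, $\alpha^*$ does not minimize $\Phi$ for small $\eta$, and Theorem 1 applies.

**To prove Statement 3,** observe that by (9) the displayed integral is $\Phi$. Its integrand is the Euclidean norm along a line that misses the origin, so $\Phi$ is strictly convex. With $y=1-\beta+\sqrt\kappa$,

$$\Phi'(\alpha)=\int_{\mathcal X}\frac{f_1}{\sqrt f}\,\frac{\beta-y}{\sqrt{\beta^2+y^2}}\,dx .$$

This is negative at $\alpha=0$. For $\alpha>0$ it is strictly decreasing in $\rho$, because the last fraction is strictly decreasing in $y$. These facts give the uniqueness, positivity and monotonicity of $\alpha_\infty$. Finally, the sum in (9) is minimized over $[0,1]$ at $\beta=\min\{1,(1+\sqrt\kappa)/2\}$. Setting $\kappa=\rho/\alpha^*$ and using Lemma 8 gives (8). $\blacksquare$

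## 4. Related work

Blanchard et al. (2010) and Jain et al. (2016) established $\alpha^*$ as the identifiable target in positive-unlabeled learning. Estimators with guarantees for this target include those of Patra and Sen (2016), Ramaswamy et al. (2016) and Garg et al. (2021). Ward et al. (2009) showed that a logistic model can identify the class prior, although only through its parametric form. Nonparametric Bayesian treatments of the related false discovery problem restrict the unknown component so that the proportion is identifiable (Tang et al., 2007). In our model it remains unidentifiable. We know of no earlier result that locates its posterior in this situation.

Work on Bayesian partial identification usually assigns a prior to the identified quantities directly (Hahn et al., 2016; Kline and Tamer, 2016), including Gaussian process priors (Tamer and Walker, 2026). If $\alpha$ is then given a conditional prior that varies continuously with those quantities, that conditional prior survives in the limit. Theorem 1 shows that priors on the class densities behave differently. A finite-dimensional relative is the result of Rousseau and Mengersen (2011) that the prior decides whether redundant mixture components are emptied or merged.

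The closest computation of an integrated likelihood is that of Bialek et al. (1996), whose formal determinant for one density has logarithm proportional to $\int(nf)^q$. Szabó et al. (2013) analyze marginal likelihoods in the Gaussian white noise model, where they are explicit. Rousseau and Szabó (2017) treat general models, including density estimation, at the level of rates. Our argument uses the standard localization tools of this literature. It adds the exact constant for a two-sample mixture, including the singular boundary where the max-canonical form lies.

## 5. Conclusions

The flat likelihood of the class prior does not lead to a diffuse nonparametric posterior. Under Matérn priors, the posterior concentrates on the decompositions that minimize $\Phi$. Independent priors on the positive density and the log-odds recover the max-canonical form without imposing it. Independent priors on the two classes can select an interior point that depends on the sampling ratio. In either case, a narrow credible interval is no evidence that the class prior is identified.

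Our results are asymptotic, keep the hyperparameters fixed, and assume data densities in $H^s$, which are smoother than typical draws from the prior. Learned hyperparameters, squared exponential kernels, and the rate at which the posterior approaches $\alpha^*$ remain open.
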